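# Optimal Variational Representations of Divergences and the Computational Limit of their Tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational representations turn the estimation of a divergence into an optimization over a test function, or critic. Birrell, Katsoulakis and Pantazis showed how to tighten them by optimizing over transformations of the critic. We determine how far any tightening can go, among all objective functionals that depend on the two distributions through the laws of the critic. With the usual optimizer, the Donsker–Varadhan formula is the tightest concave representation of the KL divergence, and the improved Donsker–Varadhan formula is the tightest quasi-concave one. Analogous statements hold for other smooth $f$-divergences. We then construct a still tighter representation, based on the convex order, and prove that it is the exact threshold for efficient computation, for every $f$-divergence. Suppose that some linear critic has approximately a prescribed pair of laws. Stochastic gradient ascent certifies the value of the new representation at that pair, to any fixed accuracy. Exceeding that value by any constant is NP-hard, even with networks of arbitrary depth whose first layer has bounded width. For total variation, this shows that the hinge-loss guarantee is computationally optimal for every margin distribution of bounded support.

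## I. Introduction

Variational formulas, such as the Legendre transform (LT) formula for $f$-divergences [2] and the Donsker–Varadhan (DV) formula for the KL divergence [3], underlie neural estimation of mutual information [4] and adversarial learning [5]. Each supplies an *objective functional* whose value at any critic is a lower bound on the divergence. The same divergence has many such functionals, and considerable effort has gone into finding tighter ones [6]–[10].

A systematic construction was given in [1], where the objective is maximized over a family of transformations of the critic. Shifts turn LT into DV. Affine maps give an improved DV formula, which is flatter around the optimizer. Larger families are tighter still, and the family of all measurable maps recovers all the information that the critic carries. However, the tightened objective must then be maximized over critics. This raises the question studied here: *what is the tightest representation that can still be optimized?*

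We answer it for three meanings of the last phrase.

1. If the objective must be concave, the shift-improved formula is optimal.
2. If it must be quasi-concave, the affine-improved formula of [1] is optimal.
3. If it must be optimizable in polynomial time, one can go further, up to a new *convex-order representation*. Any stable objective that exceeds it at even one compactly supported pair of laws is NP-hard to optimize.

The third statement is our main result. It gives a computational limit on variational estimation, distinct from the statistical limit of [11], and it applies even when the divergence is small.

Several earlier ideas enter the proofs. The correspondence between convex losses and $f$-divergences is developed in [12], [13]. The easy half of our duality formula is the Jensen argument that also underlies omnipredictors [14], and the other half is related to the duality in [15]. Our reduction combines the moment-matching technique of [16] with the subspace encoding of Smooth Label Cover in [17], [18].

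The closest hardness results [16], [19], [20] concern classification. They separate nearly perfect accuracy from nearly trivial accuracy. Here we find the exact threshold for every $f$ and every compactly supported pair of laws, with a matching algorithm. The statement is in the spirit of Raghavendra's theorem for constraint satisfaction [21], but it does not use the Unique Games Conjecture.

## II. The Tightest Representations of an $f$-Divergence

### Background

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Define $f(0)$ by continuity and set $f^*(y)=\sup_{r>0}\{ry-f(r)\}$. For $Q\ll P$ we have $D_f(Q\|P)=E_P[f(dQ/dP)]$. A singular part of $Q$ contributes its mass times $f'(\infty)=\lim_{r\to\infty}f(r)/r$. We write $\mu(g)=\int g\,d\mu$, denote the variable on $\mathbb R$ by $t$, and denote the Wasserstein distance by $W_1$.

A *profile* is a pair $(\mu,\nu)$ of laws on $\mathbb R$ with finite first moments. The profile of a critic $\phi$ is the pair $(\phi_\#Q,\phi_\#P)$ of its laws under $Q$ and $P$. An *objective* is any map $\mathcal H$ from profiles to $[-\infty,\infty]$, and we write
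$$H[\phi]=\mathcal H(\phi_\#Q,\phi_\#P).$$
This includes every function of expectations of functions of $\phi$, and the expectation of every minibatch objective built from independent samples of its values. We use the following terms.

- $\mathcal H$ is *valid* if $\mathcal H(\mu,\nu)\le D_f(\mu\|\nu)$ whenever $\mu\ll\nu$. By data processing, this says that $H[\phi]\le D_f(Q\|P)$ whenever $Q\ll P$.
- $\mathcal H$ is a *representation* if it is valid and $H[f'(dQ/dP)]=D_f(Q\|P)$ whenever $dQ/dP$ is bounded and bounded away from zero. We use this term only for differentiable $f$.
- $\mathcal H$ is *concave* or *quasi-concave* if $\phi\mapsto H[\phi]$ has that property on bounded critics for every pair $(Q,P)$. Pairs with disjoint supports are included, since empirical measures are usually of this kind.

The LT, shift-improved and affine-improved objectives are
$$
\begin{aligned}
H_{id}[\phi]&=E_Q[\phi]-E_P[f^*(\phi)],\\
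H_{shift}[\phi]&=\sup_{c\in\mathbb R}H_{id}[\phi-c],\\
H_{affine}[\phi]&=\sup_{\eta\ge0}H_{shift}[\eta\phi].
\end{aligned}\tag{1}
$$
For $f(r)=r\log r$, the last two are DV and improved DV. Negative $\eta$ are also allowed in [1]. This makes no difference when $E_Q[\phi]\ge E_P[\phi]$.

### Theoretical Results

Our first theorem characterizes the two improved objectives in (1). Its proof is in Appendix A.

**Theorem 1 (Optimality of shifts and affine maps).** *Suppose $f\in C^2$, $f''>0$ and $f(0)<\infty$. Let $(\mu,\nu)$ be compactly supported.*

*(a) $\mathcal H_{shift}$ is a concave representation, and every concave representation satisfies $\mathcal H(\mu,\nu)\le\mathcal H_{shift}(\mu,\nu)$.*

*(b) $\mathcal H_{affine}$ is a quasi-concave representation. Every quasi-concave representation satisfies $\mathcal H(\mu,\nu)\le\mathcal H_{affine}(\mu,\nu)$, provided $\mu(t)\ne\max\operatorname{supp}\nu$.*

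To go further, we transform the two samples separately. From now on $f$ is any convex function as in the Background. Let $\mathcal C_f$ be the set of pairs $(a,b)$ of Lipschitz functions on $\mathbb R$ such that
$$a\text{ is concave},\qquad b\text{ is convex},\qquad b\ge f^*\circ a .\tag{2}$$
Define the *convex-order objective*
$$\mathcal H_{cvx}(\mu,\nu)=\sup_{(a,b)\in\mathcal C_f}\{\mu(a)-\nu(b)\}.\tag{3}$$
Recall that $q\preceq\mu$ in the convex order if $q(g)\le\mu(g)$ for every convex $g$. The following dual formula is proved in Appendix B.

**Theorem 2 (The convex-order representation).** *The objective $\mathcal H_{cvx}$ is valid, and for compactly supported profiles*
$$\mathcal H_{cvx}(\mu,\nu)=\min\{D_f(q\|p):\ q\preceq\mu,\ p\preceq\nu\}.\tag{4}$$
*If also $\mu\ll\nu$, then at $(\mu,\nu)$ we have*
$$\mathcal H_{id}\le\mathcal H_{shift}\le\mathcal H_{affine}\le\mathcal H_{cvx}\le D_f .\tag{5}$$
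*In particular, $\mathcal H_{cvx}$ is a representation when $f$ is differentiable.*

We now turn to computation. An *instance* is a pair of laws $Q,P$ of a feature vector $X\in\mathbb R^d$, with $E|X|^2\le d$ under both. Algorithms receive independent samples, read to polynomially many bits. The linear critics are $x\mapsto\theta\cdot x$ with $|\theta|^2\le d$. An instance *$\delta$-realizes* $(\mu,\nu)$ if one of them satisfies
$$W_1(\theta_\#Q,\mu)+W_1(\theta_\#P,\nu)\le\delta .$$

**Theorem 3 (The computational threshold).** *Fix a compactly supported profile with $h=\mathcal H_{cvx}(\mu,\nu)<\infty$, and fix $\epsilon>0$.*

*(a) There are $\delta>0$ and $(a,b)\in\mathcal C_f$ with the following property. On every instance that $\delta$-realizes $(\mu,\nu)$, $O(d^2)$ steps of projected stochastic gradient ascent return, with probability at least $2/3$, a critic $\hat\theta$ such that*
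$$D_f(\hat\theta_\#Q\|\hat\theta_\#P)\ \ge\ E_Q[a(\hat\theta\cdot X)]-E_P[b(\hat\theta\cdot X)]\ \ge\ h-\epsilon .$$

*(b) Fix any $\delta>0$ and $k\ge1$. Given $Q$ and $P$ as explicit Gaussian mixtures, it is NP-hard to distinguish the following cases.*

- *YES: the instance $\delta$-realizes $(\mu,\nu)$.*
- *NO: every linear map $A:\mathbb R^d\to\mathbb R^k$ satisfies*
$$D_f(A_\#Q\|A_\#P)\le h+\epsilon .\tag{6}$$

*Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a map $A$ violating (6) with probability $2/3$ on every YES instance.*

The proof is in Section IV. To state the consequence for general objectives, we need two definitions.

Call $\mathcal H$ *tractable* if, for each $\epsilon>0$, some polynomial-time algorithm returns on every instance, with probability at least $2/3$, a linear critic with
$$H[\hat\theta]\ge\min\{\sup\nolimits_\theta H[\theta],\,1/\epsilon\}-\epsilon .$$

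Call $\mathcal H$ *stable* if $\liminf_n\mathcal H(\mu_n,\nu_n)\ge\mathcal H(\mu,\nu)$ whenever $(\mu_n,\nu_n)$ converges in $W_1$ to a compactly supported $(\mu,\nu)$ and
$$\sup_n\big\{\mu_n(e^{t_-^2})+\nu_n(e^{t_+^2})\big\}<\infty .\tag{7}$$
Suprema of stable objectives are stable. By uniform integrability, the three KL objectives in (1) are stable. So is any tightening by continuous transformations $g$ with $g$ and $f^*\circ g$ bounded.

**Corollary 1.** *If $\mathrm{NP}\ne\mathrm{RP}$, then at every compactly supported profile*
$$\mathcal H_{cvx}=\sup\{\mathcal H:\ \mathcal H\text{ is valid, stable and tractable}\}.$$

We add four comments.

(i) It was known that $H_{shift}$ is optimal among objectives of the form $E_Q[\phi]-\Psi_P(\phi)$ [6], [7]. It was also known that affine tightening gives the best bound in terms of $P$ and the mean $E_Q[\phi]$ [8]. Theorem 1 allows arbitrary dependence on both laws.

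(ii) By lower semicontinuity, the critic in the YES case carries nearly $D_f(\mu\|\nu)$ or more when $\delta$ is small. Thus $D_f(\mu\|\nu)-h$ measures information that is present in a linear critic but cannot be found efficiently.

(iii) By data processing, (6) bounds every valid objective at every network with $k$ first-layer units, whatever follows that layer.

(iv) Part (b) is a worst-case result. It uses the slack $\delta>0$, which permits rare outliers. It extends to networks of arbitrary width and bounded weight, as shown in item 3 below. We do not prove it for unrestricted networks of polynomial size.

### Examples and Further Connections

**1. The gain over improved DV can be the whole divergence.** Let $\mu$ and $\nu$ have densities on $[1,R]$ proportional to $t^{-3}$ and $t^{-3-\beta}$, where $\beta\ge1$. Then $d\mu/d\nu=ct^\beta$. The pair $a=1+\log(ct^\beta)$, $b=ct^\beta$ satisfies (2) on $[1,R]$, and it extends to $\mathbb R$ by (17). Hence
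$$\mathcal H_{cvx}(\mu,\nu)=D_{KL}(\mu\|\nu)\longrightarrow\beta/2-\log(1+\beta/2)\qquad(R\to\infty).$$
Now let $\nu'=(1-4/R)\nu+(4/R)\,\nu(\,\cdot\,|[R/2,R])$. Its mean exceeds $2\ge\mu(t)$, so (13) gives
$$\mathcal H_{affine}(\mu,\nu)\le D_{KL}(\nu'\|\nu)=O(R^{-1}\log R).$$
Affine tightening never changes the supremum over a linear space of critics that contains the constants. This example shows that (3) can change it by an arbitrarily large amount.

**2. Clipping and monotone recalibration are intractable.** If $\mu$ and $\nu$ have the same mean, then (4) gives $\mathcal H_{cvx}=0$. Take
$$\mu=(1-\lambda)\delta_1+\lambda\delta_{-(1-\lambda)/\lambda},$$
and let $\nu$ be its mirror image. Both have mean zero. The DV objective of the critic clipped to $[-1,1]$ tends to $2$ as $\lambda\to0$. By Corollary 1, clipped DV is not tractable unless $\mathrm{NP}=\mathrm{RP}$. The same holds for tightening over all bounded continuous increasing transformations.

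**3. Networks of arbitrary width.** For the KL divergence, fix $B$ and consider critics
$$\psi(x)=\sum_i c_i\,g_i(\theta_i\cdot x),\qquad |g_i|\le1,\qquad\sum_i|c_i|\le B,$$
with any number of terms and any inner weights. Maurey's sampling argument [22] gives a $k$-term critic $\psi_k$ with $|\psi_k|\le B$ that is within $B/\sqrt k$ of $\psi$ in $L^2((Q+P)/2)$. Their DV objectives differ by at most $2Be^{2B}/\sqrt k$. Taking $k$ large in Theorem 3(b), every such network has DV objective at most $h+2\epsilon$ in the NO case.

**4. Optimality of the hinge loss.** For total variation, $f(r)=|r-1|/2$, the last condition in (2) reads $a\le b$, $a\le1/2$, $b\ge-1/2$. A concave function below a convex one is separated from it by an affine function, which we write as $\ell/2$. The best pair for a given $\ell$ is $a=\min(\ell,1)/2$, $b=\max(\ell,-1)/2$. Therefore
$$\mathcal H_{cvx}=1-\mathrm{hinge},\qquad \mathrm{hinge}=\inf_{\ell\text{ affine}}\tfrac12\big\{\mu((1-\ell)_+)+\nu((1+\ell)_+)\big\}.$$

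Regard $Q$ and $P$ as equally likely classes. Thresholding a score at a uniform level in $[-1,1]$ gives error at most half its hinge loss, as in [23]. In the NO case, every classifier based on $k$ linear forms has error at least $(\mathrm{hinge}-\epsilon)/2$. Optimality of the hinge loss among convex surrogates was studied in [24]. Theorem 3 shows that its guarantee is optimal among all efficient algorithms that output such classifiers, for each compactly supported margin distribution.

## III. Curvature of the Convex-Order Representation

For the KL divergence, [1, Theorem 2] computes the curvature of the objectives (1) at $\phi^*=1+\log(dQ/dP)$ in a direction $\psi$. Up to sign, the three values are the squared $L^2(Q)$ distances from $\psi$ to $\{0\}$, to the constants, and to the affine functions of $\phi^*$. The new representation continues this sequence with the convex functions of $\phi^*$.

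**Theorem 4 (Tightness gain).** *Let $f(r)=r\log r$. Suppose $\phi^*$ and $\psi$ are bounded and the law of $\phi^*$ has no atoms. Then*
$$\lim_{\epsilon\downarrow0}\frac{2}{\epsilon^2}\big(D_{KL}(Q\|P)-H_{cvx}[\phi^*+\epsilon\psi]\big)=\inf_{c:\mathbb R\to\mathbb R\text{ convex}}E_Q\big[(\psi-c(\phi^*))^2\big].\tag{8}$$

See Appendix C for the proof. The limit is one-sided because convex functions form a cone rather than a linear space.

## IV. Proof of Theorem 3

### The Algorithm

Any pair in $\mathcal C_f$ can be approximated, uniformly on a given compact interval, by a piecewise linear pair $(a',b')$ with finitely many rational pieces, where $a'\le a$ is concave and $b'\ge b$ is convex. Since $f^*$ is nondecreasing, the new pair belongs to $\mathcal C_f$.

Choose such a pair, again called $(a,b)$, with $\mu(a)-\nu(b)\ge h-\epsilon/3$. Let $L\ge1$ bound its Lipschitz constants and put $\delta=\epsilon/(3L)$. The function
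$$F(\theta)=E_Q[a(\theta\cdot X)]-E_P[b(\theta\cdot X)]$$
is concave, and its maximum over $|\theta|^2\le d$ is at least $h-2\epsilon/3$.

One sample from each distribution gives an unbiased supergradient with second moment at most $4L^2d$. After $N$ steps, averaged projected stochastic ascent has expected error $O(Ld/\sqrt N)$ [25, Section 6.1]. Taking $N=O(L^2d^2/\epsilon^2)$ and applying Markov's inequality gives the second inequality in part (a). The first is (18).

### The Reduction

By (4), the critic can be written as a variable $s$, whose laws have divergence $h$, plus a remainder of conditional mean zero. We reveal $s$ as a feature and hide the remainder in a hard combinatorial problem. The first lemma makes the variances of the two remainders agree.

**Lemma 1.** *Let $\mu,\nu$ be supported in $[-M,M]$. There are a finite set $S\subset\mathbb Q$, strictly positive rational probability vectors $q,p$ on $S$, and finitely supported laws $\kappa_s^\pm$ with rational atoms and weights, such that:*

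1. *$D_f(q\|p)\le h+\epsilon/2$.*
2. *For each $s$, the laws $\kappa_s^+$ and $\kappa_s^-$ have mean zero and equal variances.*
3. *If $s\sim q$ and $\xi\sim\kappa_s^+$, the law of $s+\xi$ is within $\delta/4$ of $\mu$ in $W_1$, and $s+\xi\ge-3M-3$.*
4. *If $s\sim p$ and $\xi\sim\kappa_s^-$, the law of $s+\xi$ is within $\delta/4$ of $\nu$ in $W_1$, and $s+\xi\le3M+3$.*

*Proof.* Let $(q_0,p_0)$ attain (4). By Strassen's theorem [26], there is a coupling $\bar U\sim q_0$, $U\sim\mu$ with $E[U|\bar U]=\bar U$.

Round $\bar U$ to a point $s$ of a fine finite rational grid $S$. Let $\kappa_s^+$ be the conditional law of $U-\bar U$ given $s$, which has mean zero. Use $\delta_0$ if $s$ has probability zero. Define $\kappa_s^-$ from $(p_0,\nu)$ with the same rounding. By data processing, the two laws of $s$ have divergence at most $h$.

Mix both laws of $s$ with the same small proportion of the uniform law on $S$. By joint convexity, this does not increase the divergence. Then perturb the weights to rationals, using continuity of $D_f$ on positive vectors. Approximate each $\kappa_s^\pm$ by a rational finitely supported law and recenter it. All supports are bounded, so these changes cost arbitrarily little in $W_1$. We may keep $|s|\le M+1$ and $|\xi|\le2M+1$.

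Suppose the variance of $\kappa_s^+$ is smaller than that of $\kappa_s^-$ by $\Delta>0$. Convolve $\kappa_s^+$ with the mean-zero law on $\{R,-\Delta/R\}$. That law has variance $\Delta$ and first absolute moment at most $2\Delta/R$. If instead $\kappa_s^-$ has the smaller variance, convolve it with the mirror image of this law. Taking the integer $R$ large proves the lemma. ∎

We use the following theorem of Guruswami, Raghavendra, Saket and Wu [17], in the form stated in [18]. A Smooth Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{e,v}:[n]\to[n']$, one for each edge $e$ and endpoint $v$. A labeling $(i_v)$ *satisfies* $e=uv$ if $\pi_{e,u}(i_u)=\pi_{e,v}(i_v)$.

**Theorem 5 ([17], [18]).** *For every $\zeta>0$ there is $\ell$ such that, for every $\gamma>0$, there are $n,n'$ for which the following holds. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges, even when:*

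1. *every fiber of every $\pi_{e,v}$ has at most $\ell$ elements;*
2. *for every $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$;*
3. *any fraction $x$ of the vertices spans at least a fraction $x^2/2$ of the edges.*

Let $\mathcal S\subset(\mathbb R^n)^{\mathcal V}$ be the subspace of vectors $w=(w_v)$ such that
$$\sum_{i\in\pi_{e,u}^{-1}(j)}w_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}w_v(i)\qquad\text{for all }e=uv,\ j\in[n'].\tag{9}$$
Call a vector with $|w|^2=|\mathcal V|$ *$\tau$-flat* if $\|w_v\|_\infty\le\tau$ for all but at most a fraction $\tau$ of the vertices. The next lemma follows the decoding argument of [17], [18].

**Lemma 2.** *For every $\tau\in(0,1)$ one can choose $\zeta,\gamma$ so that the following holds. In the satisfiable case, $\mathcal S$ contains a vector whose blocks are all standard basis vectors. In the other case, every $w\in\mathcal S$ with $|w|^2=|\mathcal V|$ is $\tau$-flat.*

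*Proof.* The first claim holds for the indicator of a satisfying labeling.

For the second, take $\zeta=\tau^8/1024$, and then $\gamma$ with $\gamma(32\ell^2/\tau^3)^2\le\tau^2/16$. Suppose $w$ is not $\tau$-flat. By Markov's inequality, the set
$$\mathcal V'=\{v:\ \|w_v\|_\infty>\tau,\ |w_v|^2\le2/\tau\}$$
contains at least a fraction $\tau/2$ of the vertices. It therefore spans at least a fraction $\tau^2/8$ of the edges. For $v\in\mathcal V'$ put
$$L_v=\{i:|w_v(i)|>\tau/2\},\qquad L_v'=\{i:|w_v(i)|>\tau/(4\ell)\}.$$
Then $|L_v|\le8/\tau^3$ and $|L_v'|\le32\ell^2/\tau^3$. By property 2 and regularity, at least a fraction $\tau^2/16$ of all edges $e=uv$ lie inside $\mathcal V'$ and have $\pi_{e,u}$ injective on $L_u'$ and $\pi_{e,v}$ injective on $L_v'$.

On such an edge, choose $i$ with $|w_u(i)|>\tau$. The other entries in its fiber contribute at most $\tau/4$, so the fiber sum exceeds $3\tau/4$ in absolute value. By (9), so does the corresponding fiber sum at $v$. That fiber contains at most one element of $L_v'$, and its other entries contribute at most $\tau/4$. It must therefore contain an element of $L_v$.

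Label each $v\in\mathcal V'$ independently and uniformly from $L_v$. The expected fraction of satisfied edges is at least $(\tau^2/16)(\tau^3/8)^2=\zeta$, a contradiction. ∎

*Proof of Theorem 3(b).* **The instance.** Fix the objects of Lemma 1. Next fix small rationals $\sigma,\lambda\in(0,1/4)$. The parameter $\tau$ will be chosen last. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. A sample from $Q$ is generated as follows.

1. Draw $s\sim q$. Draw a sign, equal to $+$ with probability $1-\lambda$.
2. Draw a uniform vertex $v$. Let $Z^0\in(\mathbb R^n)^{\mathcal V}$ vanish outside block $v$. In that block its entries $\xi_1,\dots,\xi_n$ are independent with law $\kappa_s^\pm$, according to the sign.
3. Put $Z=Z^0+\sigma|\mathcal V|^{-1/2}G$, where $G$ is standard Gaussian, and output $X=(s,\Pi Z)$.

For $P$, draw $s\sim p$ and exchange the two signs.

Since $n$ is a constant, $Q$ and $P$ are mixtures of polynomially many Gaussians, possibly degenerate, whose rational parameters are computable in polynomial time. They have the same components with positive weights, so they are mutually absolutely continuous. The second moments are bounded by a constant, and padding with zero coordinates ensures $E|X|^2\le d$.

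**The YES case.** Take $\theta=(1,w)$, with $w$ from the first part of Lemma 2. Then $|\theta|^2=1+|\mathcal V|\le d$, and $\theta\cdot X$ is distributed as
$$s+\xi+\sigma G_1,\qquad \xi\sim\kappa_s^\pm,\quad G_1\sim N(0,1).\tag{10}$$
For $\sigma$ and $\lambda$ small, Lemma 1 shows that the instance $\delta$-realizes $(\mu,\nu)$.

By taking $\lambda$ small in terms of the atoms of $\kappa_s^\pm$, we also ensure that the tail integrals in (7) are bounded for this profile by a constant depending only on $M$. The profile (10) does not depend on $\tau$ or on the graph.

**The NO case.** Let $A:\mathbb R^d\to\mathbb R^k$ be linear. Project its rows onto $\mathcal S$, and choose an orthogonal basis $w^1,\dots,w^{k'}$ of their span, with $|w^j|^2=|\mathcal V|$ and $k'\le k$. Then $AX$ is a function of $s$ and $Y=(w^j\cdot Z)_{j\le k'}$. We show that (6) holds whenever all the $w^j$ are $\tau$-flat. By Lemma 2, this suffices.

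Given $s$, the sign and $v$, we have
$$Y=\sum_{i=1}^n\xi_i\,\mathbf w_{v,i}+\sigma G',\qquad\mathbf w_{v,i}=(w_v^j(i))_{j\le k'},$$
where $G'$ is standard Gaussian in $\mathbb R^{k'}$.

Let $0\le g\le1$ be measurable. The function $y\mapsto E[g(y+\sigma G')]$ has third derivatives in unit directions bounded by $\sigma^{-3}E|G_1^3-3G_1|\le\sqrt6\,\sigma^{-3}$. Change the law of the $\xi_i$ from $\kappa_s^+$ to $\kappa_s^-$ one index at a time. The first two moments agree, so Taylor's formula shows that $E[g(Y)]$ changes in total by at most
$$m_3\,\sigma^{-3}\sum_i|\mathbf w_{v,i}|^3,$$
where $m_3$ is the largest third absolute moment of the laws $\kappa_s^\pm$.

Outside a fraction $k\tau$ of the vertices, $\max_i|\mathbf w_{v,i}|\le\sqrt k\,\tau$. The average of $\sum_i|\mathbf w_{v,i}|^2$ over $v$ is at most $k$. Hence the laws $\Lambda_s^\pm$ of $Y$, given $s$ and the sign, satisfy
$$\mathrm{TV}(\Lambda_s^+,\Lambda_s^-)\le\iota:=\tau\big(k+m_3\sigma^{-3}k^{3/2}\big).\tag{11}$$

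Given $s$, the laws of $Y$ under $Q$ and $P$ are $(1-\lambda)\Lambda_s^++\lambda\Lambda_s^-$ and $(1-\lambda)\Lambda_s^-+\lambda\Lambda_s^+$. Their density ratio $r_s$ lies in $[\lambda,1/\lambda]$, and $E_P[\,|r_s-1|\mid s]\le2\iota$.

Let $L_f$ be a Lipschitz constant of $f$ on a compact subinterval of $(0,\infty)$ containing all the intervals $(q_s/p_s)[\lambda,1/\lambda]$. Data processing gives
$$D_f(A_\#Q\|A_\#P)\le\sum_sp_s\,E_P\!\left[f\!\left(\frac{q_s}{p_s}r_s\right)\Big|\,s\right]\le D_f(q\|p)+2L_f\iota .$$
The constants $k,m_3,\sigma,L_f$ were fixed before $\tau$. Choosing $\tau$ so that $2L_f\iota\le\epsilon/2$ proves (6).

**The search problem.** Suppose an algorithm as in the last sentence of part (b) exists. Run it on the instance above, which can be sampled to the required precision in polynomial time. From its output $A$, compute the directions $w^j$ by Gram–Schmidt, and accept if one of them is not $\tau$-flat. After squaring, this test uses only rational arithmetic.

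By Lemma 2, it never accepts in the unsatisfiable case. By the preceding argument, it accepts whenever $A$ violates (6). Thus $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Corollary 1.* Each rational piecewise linear pair in $\mathcal C_f$ defines an objective $\mu(a)-\nu(b)$. It is valid, it is $W_1$-continuous and hence stable, and it is tractable by the proof of part (a). At compactly supported profiles, the supremum of these objectives is $\mathcal H_{cvx}$.

Conversely, suppose $\mathcal H$ is valid, stable and tractable, and $\mathcal H(\mu,\nu)>h+3\epsilon$. As $\delta\to0$, the profiles (10) converge to $(\mu,\nu)$ and satisfy (7). For some $\delta$, the value of $\mathcal H$ at (10) therefore exceeds $h+2\epsilon$.

On the corresponding satisfiable instances, tractability yields $\hat\theta$ with $H[\hat\theta]>h+\epsilon$. By validity, $\hat\theta$ violates (6) with $k=1$. The flatness test then gives $\mathrm{NP}=\mathrm{RP}$. ∎

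## Appendix A: Concave and Quasi-Concave Representations

Here we prove Theorem 1. The objectives $\mathcal H_{shift}$ and $\mathcal H_{affine}$ are valid by the Fenchel–Young inequality. They dominate $\mathcal H_{id}$, so they are representations.

The first is a partial supremum of a jointly concave function, and is therefore concave. The second is nonnegative. For $z\ge0$, the set $\{H_{affine}>z\}$ consists of the positive multiples of the convex set $\{H_{shift}>z\}$, so it is convex. Thus $\mathcal H_{affine}$ is quasi-concave.

Put $m=\mu(t)$. Let $\mathcal R_\nu$ be the set of measurable $r$ that are bounded, bounded away from zero, and satisfy $\nu(r)=1$. We use the dual formulas
$$\mathcal H_{shift}(\mu,\nu)=\inf_{r\in\mathcal R_\nu}\{\nu(f(r))+m-\nu(rt)\},\tag{12}$$
$$\mathcal H_{affine}(\mu,\nu)=\inf\{\nu(f(r)):r\in\mathcal R_\nu,\ \nu(rt)>m\}\quad\text{if }m<\max\operatorname{supp}\nu\tag{13}$$
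(compare [6], [8]).

To obtain (12), introduce a Lagrange multiplier for $\nu(r)=1$. One exists because the optimal value is finite and convex as a function of the constraint level in $(0,\infty)$. Pointwise optimization and monotone convergence then give the formula. A second multiplier $\eta\ge0$ gives (13), where the stated condition is Slater's condition.

If $m>\max\operatorname{supp}\nu$, then (12) gives $\mathcal H_{affine}=\infty$. It remains to prove, for each $r\in\mathcal R_\nu$, that
$$
\begin{aligned}
\mathcal H(\mu,\nu)&\le\nu(f(r))+m-\nu(rt)&&\text{if }\mathcal H\text{ is concave},\\
\mathcal H(\mu,\nu)&\le\nu(f(r))&&\text{if }\mathcal H\text{ is quasi-concave and }\nu(rt)>m .
\end{aligned}\tag{14}
$$

Let $\rho=(f')^{-1}$, defined on the open interval $J=f'((0,\infty))$. There $(f^*)'=\rho$. Call a profile $(q,p)$ *calibrated* if $p$ has compact support in $J$ and $dq=\rho\,dp$. Every representation equals $D_f$ at calibrated profiles.

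Because disjoint supports are allowed, we may interpolate between two profiles using any coupling of their first laws and any coupling of their second laws.

**Lemma 3.** *Suppose $\operatorname{supp}\mu$ lies in the interior of the convex hull of $\operatorname{supp}\nu$. Let $r\in\mathcal R_\nu$ and $\iota>0$. There is a calibrated profile $(q,p)$, whose divergence $D=D_f(q\|p)$ satisfies $D\le\nu(f(r))+\iota$, with the following property. For suitable couplings $(Y',U)$ of $(q,\mu)$ and $(Y,V)$ of $(p,\nu)$, and all small $\epsilon>0$, the laws $\mu_\epsilon$ of $(1-\epsilon)Y'+\epsilon U$ and $\nu_\epsilon$ of $(1-\epsilon)Y+\epsilon V$ satisfy $\mu_\epsilon\ll\nu_\epsilon$ and*
$$D_f(\mu_\epsilon\|\nu_\epsilon)\le D+\epsilon\,(m-\nu(rt)+\iota).\tag{15}$$

*Proof.* Choose $K=[y_0,y_1]\subset J$ whose interior contains the closure of the range of $f'(r)$. Let $\chi_\beta$ be a smooth probability density supported in $[-\beta,\beta]$. Given $V=t$, let $Y$ have density
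$$k_t(y)=(1-\beta)\chi_\beta\big(y-f'(r(t))-c_\beta\big)+\beta/|K|,\qquad y\in K,$$
and zero density outside $K$.

Since $\rho$ is continuous and strictly increasing, for small $\beta$ there is $c_\beta\to0$ with $E[\rho(Y)]=1$. Let $p$ be the density of $Y$, put $q=\rho p$, and take $Y'\sim q$ independent of $U$. As $\beta\to0$,
$$D\to\nu(f(r)),\qquad E[\rho(Y)V]\to\nu(rt).$$

Fix a small $\beta$ and put $e=\epsilon/(1-\epsilon)$. Divergences are invariant under a common rescaling, so it suffices to consider the densities
$$q_e(y)=\int q(y-eu)\,\mu(du),\qquad p_e(y)=\int k_t(y-et)\,\nu(dt).$$
Let $[-M,M]$ contain both supports, and set $j(y)=\int t\,k_t(y)\,\nu(dt)$. Uniformly on $K_e=[y_0+Me,\,y_1-Me]$,
$$q_e=q-e\,mq'+o(e),\qquad p_e=p-e\,j'+o(e).$$

The partial derivatives of $(q,p)\mapsto pf(q/p)$ at $(q(y),p(y))$ are $y$ and $-f^*(y)$. The first-order change in the divergence integral over $K_e$ is therefore $e$ times
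$$\int_K\big(-m\,y\,q'+f^*(y)\,j'\big)\,dy=m-E[\rho(Y)V]+O(\beta).\tag{16}$$
Here we integrated by parts and used that $q$ and $j$ are $O(\beta)$ at the endpoints.

Outside $K_e$, the densities are supported on a set of length $O(e)$ and have size $O(\beta)$. Moreover, $p_e$ is at least a constant multiple of $\beta$ wherever $q_e>0$. Indeed, near $y_1$ the condition $q_e(y)>0$ implies $y-et\in K$ for every $t\in[\max\operatorname{supp}\mu,M]$, and these $t$ have positive $\nu$-mass. The other endpoint is symmetric.

Thus $q_e\ll p_e$, and the ratio on these boundary layers is bounded independently of $\beta$. Since $f(0)<\infty$, the layers contribute $O(\beta e)$. Taking $\beta$ small and then $\epsilon$ small proves (15). ∎

*Proof of (14).* First suppose $m$ is in the interior of the convex hull of $\operatorname{supp}\nu$. Let $F^{-1}$ be the quantile function of $\mu$ and let $\omega$ be uniform on $[0,1)$. Each variable $F^{-1}(\omega+i/N\bmod1)$, $0\le i<N$, has law $\mu$. Their average has mean $m$ and is uniformly within $O(1/N)$ of $m$.

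By quasi-concavity, replacing $\mu$ by the law of this average does not decrease $\mathcal H$. We may therefore apply Lemma 3. In the concave case, validity and (15) give
$$(1-\epsilon)D+\epsilon\,\mathcal H(\mu,\nu)\le D+\epsilon\,(m-\nu(rt)+\iota).$$
In the quasi-concave case, with $\iota<\nu(rt)-m$, they give $\min\{D,\mathcal H(\mu,\nu)\}<D$. Letting $\iota\to0$ proves (14) in both cases.

Now let $m$ be arbitrary. Take $V\sim\nu$ and $\mathsf R=r(V)(1\pm\iota)$, with an independent fair sign. Put $Y=f'(\mathsf R)$, and let $(q,p)$ be the calibrated profile in which $p$ is the law of $Y$. Its divergence $D=E[f(\mathsf R)]$ is positive.

For $Y'\sim q$, the mean $E[Y']=E[\mathsf RY]$ lies in the interior of the convex hull of $\operatorname{supp}p$. Hence, for small $\epsilon$, the interpolated profile $(\mu_\epsilon,\nu_\epsilon)$ falls under the case just proved. Let $r_\epsilon\in\mathcal R_{\nu_\epsilon}$ be the conditional expectation of $\mathsf R$ given $(1-\epsilon)Y+\epsilon V$. Then
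$$\nu_\epsilon(f(r_\epsilon))\le D,\qquad\mu_\epsilon(t)-\nu_\epsilon(r_\epsilon t)=\epsilon\,(m-\nu(rt)).$$

In the concave case this yields $\mathcal H(\mu,\nu)\le D+m-\nu(rt)$.

In the quasi-concave case the last difference is strictly negative. It remains negative when $r_\epsilon$ is replaced by $(1-\lambda)r_\epsilon+\lambda$ for small $\lambda>0$. Hence
$$\min\{D,\mathcal H(\mu,\nu)\}\le\mathcal H(\mu_\epsilon,\nu_\epsilon)\le(1-\lambda)D<D .$$
Finally $D\to\nu(f(r))$ as $\iota\to0$, which proves (14). ∎

## Appendix B: Duality in the Convex Order

Here we prove Theorem 2. An $L$-Lipschitz pair that satisfies (2) on a compact interval $I$ extends to a member of $\mathcal C_f$. Writing $t_I$ for the nearest point of $I$, set
$$a(t)=a(t_I)-L|t-t_I|,\qquad b(t)=b(t_I)+L|t-t_I| .\tag{17}$$

For $(a,b)\in\mathcal C_f$ we have $ra-b\le f(r)$ for all $r\ge0$, and $a\le f'(\infty)$. Integration gives
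$$q(a)-p(b)\le D_f(q\|p)\tag{18}$$
for every profile, which proves validity. If $q\preceq\mu$ and $p\preceq\nu$, then $\mu(a)-\nu(b)\le q(a)-p(b)$. This proves "$\le$" in (4).

For the reverse inequality, let the compact interval $I$ contain both supports. For laws on $I$, $D_f(q\|p)$ is the supremum of $q(u)-p(v)$ over continuous pairs with $v\ge f^*\circ u$ [27, Section 2]. The right side of (4) is therefore
$$\min_{q,p}\ \sup_{u,v,a,b}\ \big\{q(u)-p(v)+(\mu-q)(a)+(p-\nu)(b)\big\}.$$
Here $q,p$ range over all laws on $I$, the pair $(u,v)$ is as above, and $a,b$ range over Lipschitz concave and convex functions, respectively.

The first set is weakly compact and convex, and the second is convex. The expression is affine and continuous in each group of variables. By Sion's minimax theorem [28], its value is
$$\sup_{u,v,a,b}\Big\{\mu(a)-\nu(b)+\min_I(u-a)+\min_I(b-v)\Big\}.$$
Absorb the two minima into $a$ and $b$. Then $a\le u$ and $b\ge v\ge f^*(u)\ge f^*(a)$ on $I$. Extending by (17) proves (4).

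Only $\mathcal H_{affine}\le\mathcal H_{cvx}$ remains to be shown in (5). Let $I$ be the convex hull of $\operatorname{supp}\nu$, which contains $\operatorname{supp}\mu$. Let $\ell$ be affine with $\nu(f^*\circ\ell)<\infty$, so that $\ell\le f'(\infty)$ on $I$.

For $\iota>0$, the pair $a=\ell-\iota$, $b=f^*\circ a$ is Lipschitz on $I$ and satisfies (2) there. Its value is at least $\mu(\ell)-\nu(f^*\circ\ell)-\iota$. Letting $\iota\to0$ completes the proof. ∎

## Appendix C: The Tightness Gain for KL Divergence

Here we prove Theorem 4. Put $\phi_\epsilon=\phi^*+\epsilon\psi$. Write a concave function as $a(t)=t-\epsilon c(t)$, with $c$ convex. If $b\ge e^{a-1}$, then
$$D_{KL}(Q\|P)-E_Q[a(\phi_\epsilon)]+E_P[b(\phi_\epsilon)]\ \ge\ E_Q[e^\Delta-1-\Delta],\qquad\Delta=\epsilon\big(\psi-c(\phi_\epsilon)\big),\tag{19}$$
with equality for $b=e^{a-1}$.

Fix a smooth convex $c$ and take $b=e^{a-1}$. For small $\epsilon$, we have $b''=b(a''+a'^2)>0$ on a compact interval containing the range of $\phi_\epsilon$. The pair is admissible by (17). Expanding (19) bounds the upper limit in (8) by $E_Q[(\psi-c(\phi^*))^2]$. Mollification extends this bound to every convex $c$.

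For the lower limit, take a sequence $\epsilon\to0$ attaining it, and choose pairs that are optimal to within $\epsilon^3$. Denote the corresponding convex functions by $c_\epsilon$. The right side of (19) is $O(\epsilon^2)$. Since $e^x-1-x$ dominates a positive multiple of $\min(x^2,|x|)$, the variables $c_\epsilon(\phi_\epsilon)$ are bounded in probability.

Let $I$ be the interior of the convex hull of the support of $\phi^*_\#Q$. Because there are no atoms, $\phi^*\in I$ almost surely. Also, every compact subinterval of $I$ has two support points on each side. In small disjoint neighborhoods of these four points, each $c_\epsilon$ takes a value bounded independently of $\epsilon$. Convexity makes the $c_\epsilon$ uniformly bounded and Lipschitz on the subinterval.

A subsequence therefore converges locally uniformly on $I$ to a convex function $c$. By Fatou's lemma, the lower limit is at least $E_Q[(\psi-c(\phi^*))^2]$, and $c(\phi^*)\in L^2(Q)$. Finally, $c$ is an increasing limit of maxima of finitely many supporting lines. Dominated convergence shows that this expectation is at least the infimum in (8). ∎

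## References

[1] J. Birrell, M. A. Katsoulakis and Y. Pantazis, "Optimizing variational representations of divergences and accelerating their statistical estimation," arXiv:2006.08781, 2020.

[2] X. Nguyen, M. J. Wainwright and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, 2010.

[3] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, IV," *Comm. Pure Appl. Math.*, 1983.

[4] M. I. Belghazi et al., "Mutual information neural estimation," *ICML*, 2018.

[5] S. Nowozin, B. Cseke and R. Tomioka, "f-GAN: Training generative neural samplers using variational divergence minimization," *NeurIPS*, 2016.

[6] A. Ben-Tal and M. Teboulle, "An old-new concept of convex risk measures: The optimized certainty equivalent," *Math. Finance*, 2007.

[7] A. Ruderman, M. Reid, D. García-García and J. Petterson, "Tighter variational representations of f-divergences via restriction to probability measures," *ICML*, 2012.

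[8] R. Agrawal and T. Horel, "Optimal bounds between f-divergences and integral probability metrics," *J. Mach. Learn. Res.*, 2021.

[9] B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker, "On variational bounds of mutual information," *ICML*, 2019.

[10] F. Bach, "A spectral framework for closed-form relative density estimation," arXiv:2605.10668, 2026.

[11] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," *AISTATS*, 2020.

[12] X. Nguyen, M. J. Wainwright and M. I. Jordan, "On surrogate loss functions and f-divergences," *Ann. Statist.*, 2009.

[13] M. D. Reid and R. C. Williamson, "Composite binary losses," *J. Mach. Learn. Res.*, 2010.

[14] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder, "Omnipredictors," *ITCS*, 2022.

[15] P. Dworczak and G. Martini, "The simple economics of optimal persuasion," *J. Polit. Econ.*, 2019.

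[16] V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu, "Agnostic learning of monomials by halfspaces is hard," *SIAM J. Comput.*, 2012.

[17] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, 2016.

[18] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, 2017.

[19] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise," *SIAM J. Comput.*, 2009.

[20] S. Khot and R. Saket, "On the hardness of learning intersections of two halfspaces," *J. Comput. Syst. Sci.*, 2011.

[21] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *STOC*, 2008.

[22] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[23] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio, "Agnostically learning halfspaces," *SIAM J. Comput.*, 2008.

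[24] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," *ICML*, 2012.

[25] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015.

[26] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[27] M. Liero, A. Mielke and G. Savaré, "Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures," *Invent. Math.*, 2018.

[28] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.
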